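# Finite Tests and Finite Causal Search Spaces for Noisy, Equality-Free, Acyclic Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A probabilistic logic program is learned on a few databases and then used to predict interventions on others. We determine what those few databases can certify. We consider acyclic programs over a fixed stratified Datalog background, without constants or equality, in which no clause head repeats a variable, no random clause has probability one, and all random atoms are observed. For every $k$ we prove that one finite set of databases has the following property. Suppose that a program with at most $k$ variables per clause induces exactly the same distributions on this set as a second program, of any size and any causal order. Then the two induce the same distribution on every database, once clauses whose bodies never hold on the set are deleted from the second. No faithfulness is assumed. Consequently, up to clauses whose bodies never hold, only finitely many program structures reproduce the distributions of a given program on all databases. For nonrecursive programs over backgrounds without existential variables, we compute the test and this search space, and we decide whether all its members predict the same effects of interventions.

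**Keywords**

Probabilistic Logic Programming, Causal Structure Discovery, Identifiability, Generalization across Databases

## 1. Introduction

Let a database store a directed graph, and attach Boolean random variables $r(a)$ and $s(a)$ to each node $a$. Suppose that a structure learner returns the program

$$\mathbf P:=\begin{cases} r(X):\tfrac12\\ r(X):\tfrac12\leftarrow edge(X,Y)\\ s(X):\tfrac12\\ s(X):\tfrac12\leftarrow r(X).\end{cases}$$

If every node of the training graph has two successors, infinitely many programs fit equally well. For any $m\ge1$ we may replace the second clause by

$$r(X):p_m\leftarrow edge(X,Y_1),\dots,edge(X,Y_m),\qquad\text{where }(1-p_m)^{2^m}=\tfrac14.$$

We may also exchange cause and effect:

$$s(X):\tfrac{23}{32},\qquad r(X):\tfrac{21}{23}\leftarrow s(X),\qquad r(X):\tfrac79\leftarrow\neg s(X).$$

Observing further graphs refutes these particular rivals. However, rivals can combine ever longer clauses, so it is not evident that finitely many graphs can refute all the wrong ones.

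Rückschloß and Weitkämper [1] raise two difficulties of this kind. First, they exhibit infinitely many causal explanations of one distribution and conclude that a learned program can at best be verified. Second, their verification extends to new databases only by postulate: their Assumption 3 requires the learned and the true program to be indistinguishable on *every* database. They also assume faithfulness and triangle-free ground graphs.

Their infinite family changes the Datalog background from one member to the next, whereas their verification problem keeps it fixed. We resolve both difficulties for a fixed background and acyclic programs that are equality-free and noisy (Assumptions 1 and 2 below). We assume neither faithfulness nor a bound on the size of the true program.

- Agreement on all databases follows from exact agreement on a finite test, up to clauses whose bodies never hold on the test. The test depends only on the background and the number of variables per clause of the *learned* program (Theorem 2).
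- The programs that survive the test, without such clauses, have finitely many structures (Theorem 3).
- For nonrecursive programs over backgrounds without existential variables, discovery and complete verification are effective (Theorem 4).

The closest subsequent work is by Wurm, Rückschloß and Weitkämper [2]. They verify a given grounding under faithfulness, using Meek's rules and prescribed symmetries. The discovery algorithm of Maier et al. [3] assumes faithfulness and a bound on the length of dependencies. Ejaz and Bareinboim [4, Theorem 3.3] prove that for unrestricted relational causal models, finitely many databases do not determine even the observational distribution on a new one. Their transfer result [4, Theorem 4.3] needs the causal graph, and it needs the parent values of the target to be covered by a source. Theorem 2 needs neither.

Section 2 fixes the semantics. Section 3 states the results, and the appendix contains the proofs.

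## 2. Preliminaries

### 2.1. Lifted Programs and their Causal Semantics

We use the framework of [1]. Fix a finite multisorted relational vocabulary of **external**, **internal** and **random** predicates. External and internal predicates are called **logical**. Fix also a **background** $(\mathbf I,\mathbf C)$. Here $\mathbf I$ is a stratified Datalog program defining the internal predicates, and $\mathbf C$ is a finite set of constraints $\bot\leftarrow L_1,\dots,L_j$. Both use only logical predicates.

A **database** $\mathcal E$ is a finite structure for the external predicates whose expansion $\mathcal E^{\mathbf I}$ by $\mathbf I$ satisfies $\mathbf C$. Sorts may be empty. The random atoms over its individuals form the set $\mathcal G(\mathcal E)$ of **ground variables**. A **world** is a set $x\subseteq\mathcal G(\mathcal E)$ of true ground variables.

**Definition 1** (Program). *A **random clause** has the form*

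$$R:p\leftarrow R_1,\dots,R_i,L_1,\dots,L_j.$$

*Its **effect** $R$ is a random atom, its **causes** $R_1,\dots,R_i$ form a set of random literals, and its **condition** $L_1,\dots,L_j$ is a set of logical atoms. Its **width** is its number of variables. An **instance** on $\mathcal E$ is an assignment of individuals to these variables that satisfies the condition in $\mathcal E^{\mathbf I}$.*

*The **ground graph** of a set of clauses has an edge from the atom of each cause of each instance to its effect. A **program** is a finite set of random clauses whose ground graph is acyclic on every database. It is **nonrecursive** if the corresponding graph on the random predicates is acyclic. Its width is the largest width of its clauses.*

The following assumptions hold throughout.

**Assumption 1** (No Equality). *There are no constants and no built-in equality. No variable occurs twice in the head of an internal or random clause.*

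**Assumption 2** (Noise). *Every random clause has a probability $0<p<1$.*

The restrictions on constants and internal heads come from [1, Assumptions 3 and 4], and Assumption 2 is also made in [2].

Under the semantics of [1], every instance tosses an independent coin with the probability of its clause. A ground variable is true if and only if it is the effect of an instance whose causes hold and whose coin succeeds.

Call $\lambda=-\log(1-p)>0$ the **weight** of a clause and of its instances. An instance is **active** in a world $x$ if its causes hold in $x$. The **intensity** $h_v(x)$ is the total weight of the active instances with effect $v$. The induced distribution is then

$$\pi_{\mathcal E}(x)=\prod_{v\in x}\bigl(1-e^{-h_v(x)}\bigr)\prod_{v\notin x}e^{-h_v(x)}.\tag{1}$$

Superscripts indicate the program where necessary. An intervention fixes some ground variables and removes their factors from (1).

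The **shape** of a clause is the clause without its probability, up to renaming variables. Clauses of equal shape can be merged by adding their weights, so we assume that shapes are distinct. The set of shapes of a program is its **structure**.

**Definition 2.** *A world $x$ is **possible** if $\pi_{\mathcal E}(x)>0$. A program has **full support** if all worlds of all databases are possible. Two programs **agree** on $\mathcal E$ if they induce the same distribution there. They are **intervention equivalent** on $\mathcal E$ if they do so after every intervention.*

Intervening on all variables but one shows that intervention equivalence means equality of all intensities. Moreover, if $x$ is possible, then $e^{-h_v(x)}$ is the probability that $v$ is false, given that its predecessors in a topological order take their values in $x$. Together with (1) this gives:

**Proposition 1.** *Suppose that the ground graphs of $\mathbf Q$ and $\mathbf Q'$ on $\mathcal E$ have a common topological order. Then the programs agree on $\mathcal E$ if and only if their intensities coincide in every world that is possible for $\mathbf Q$.* □

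### 2.2. Duplicating Individuals

Let $\mathbf n=(n_a)$ assign a positive integer to every individual of $\mathcal E$. The **blow-up** $\mathcal E[\mathbf n]$ has $n_a$ copies of each $a$, and a fact holds of copies exactly when it holds of the originals. A world $x$ is blown up to $x[\mathbf n]$ in the same way. We write $\mathcal E[n]$ if all $n_a$ equal $n$.

A ground variable $v=r(a_1,\dots,a_l)$ has $\mathbf n^v:=n_{a_1}\cdots n_{a_l}$ copies. Put $\varphi(t):=\log(1-e^{-t})$ and

$$t_{v,x}(\mathbf n):=\sum_{\iota}\lambda(\iota)\prod_{Y}n_{\iota(Y)}.$$

Here $\iota$ runs over the instances with effect $v$ that are active in $x$, and $Y$ runs over the variables of the clause that do not occur in its head. The next lemma extends the duplication argument of [1, Lemma 4].

**Lemma 1.** *The blow-up $\mathcal E[\mathbf n]$ is a database, and every copy of $v$ has intensity $t_{v,x}(\mathbf n)$ in $x[\mathbf n]$. If $x$ is possible, then*

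$$\log\pi_{\mathcal E[\mathbf n]}(x[\mathbf n])=\sum_{v\in x}\mathbf n^v\varphi\bigl(t_{v,x}(\mathbf n)\bigr)-\sum_{v\notin x}\mathbf n^v\,t_{v,x}(\mathbf n).\tag{2}$$

## 3. Discovering the Causal Content of Lifted Programs

We study the following version of [1, Problem 1].

**Problem 1.** *An unknown program $\mathbf Q$ generates the data, and a learned program $\mathbf P$ agrees with it on finitely many databases. Do the two agree on all databases? Which programs remain candidates for $\mathbf Q$, and are they all intervention equivalent to $\mathbf P$?*

One limitation is unavoidable, since a clause whose body never holds leaves no trace.

**Definition 3** (Observable Clause). *A clause of $\mathbf Q$ is **observable** on $\mathcal E$ if it has an active instance in a world of $\mathcal E$ that is possible for $\mathbf Q$.*

**Lemma 2.** *A subprogram $\mathbf Q'\subseteq\mathbf Q$ agrees with $\mathbf Q$ on $\mathcal E$ if and only if none of the deleted clauses is observable on $\mathcal E$.*

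We will show that this is the only obstacle to generalization from a suitable finite set of databases. If the width of $\mathbf Q$ is bounded in advance, Hilbert's basis theorem suffices, as in the proof of Ehrenfeucht's conjecture [5].

**Lemma 3.** *For every $k$ there is a finite set $\mathcal B_k$ of databases such that any two programs of width at most $k$ that agree on $\mathcal B_k$ agree on every database.*

The difficulty is to deduce a bound on the width of $\mathbf Q$ from the observations. If the two programs shared a causal order, we could compare their intensities by Proposition 1. Without a common order we can only compare the sums (2), in which a wide clause of tiny weight might be compensated by the logarithmic terms. The following theorem excludes this. We write $\Delta G(n):=G(n+1)-G(n)$.

**Theorem 1** (Signs of Differences). *For all $k\ge1$ and $m\ge 0$ there is an integer $N=N(k,m)\ge k+2$ with the following property. Let*

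$$G(n)=p_0(n)+\sum_{i=1}^m p_i(n)\,\varphi\bigl(t_i(n)\bigr),$$

*where all $p_i$ and $t_i$ are real polynomials of degree at most $k$, and each $t_i$ is nonzero with nonnegative coefficients. If $\Delta^jG(1)\ge0$ for all $k<j<N$, then $\Delta^{k+1}G(1)=0$.*

The point is that $N$ is independent of the coefficients. They may be so small that the asymptotic behaviour of $G$ begins arbitrarily late, and the summands may cancel to arbitrary precision. The statement resembles Turán's one-sided power sum theorems [6]. Our proof controls the cancellation by the ideal generated by Taylor coefficients, a device due to Bautin (see [7]).

**Lemma 4.** *Let $\mathbf P$ have width at most $k$, where $k\ge1$. Suppose that $\mathbf Q$ agrees with $\mathbf P$ on $\mathcal E[n]$ for $1\le n\le N(k,2|\mathcal G(\mathcal E)|)$. Then every clause of $\mathbf Q$ that is observable on $\mathcal E$ has width at most $k$.*

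Write $\mathbf Q_{\le k}$ for the set of clauses of $\mathbf Q$ of width at most $k$.

**Definition 4** (Test). *Let $\mathbf P$ have width at most $k$. A finite set $\mathcal T$ of databases is a **$k$-test** for $\mathbf P$ if, for every program $\mathbf Q$ that agrees with $\mathbf P$ on $\mathcal T$, the program $\mathbf Q_{\le k}$ agrees with $\mathbf P$ on every database.*

Lemmas 2, 3 and 4 yield our main result.

**Theorem 2** (Finite Tests). *For every $k\ge1$ there is a finite set $\mathcal T_k$ that is a $k$-test for all programs of width at most $k$. If $\mathbf Q$ agrees with such a program $\mathbf P$ on $\mathcal T_k$, then the two agree on an arbitrary database $\mathcal E$ if and only if no clause of $\mathbf Q$ of width greater than $k$ is observable on $\mathcal E$.*

Let $\mathbf 1$ be the structure with one individual per sort in which all external facts hold.

**Corollary 1.** *Let $\mathbf P$ have width at most $k$, and let $\mathbf Q$ agree with it on a set $\mathcal T\supseteq\mathcal T_k$. The programs agree on every database in each of the following cases:*

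- i) *Every clause of $\mathbf Q$ is observable on some member of $\mathcal T$.*
- ii) *There are no constraints, $\mathbf I$ and $\mathbf Q$ contain no negation, and $\mathbf 1\in\mathcal T$.*

Corollary 1 proves the equality of distributions postulated in [1, Assumption 3]. For a natural class of programs, a single training database is enough. Join two variables of a clause if they share an atom of its condition, and call a program **connected** if this graph is connected for each of its clauses.

**Corollary 2.** *Suppose that the background is empty and there are no nullary predicates. For every $k\ge1$ there is a database $\mathcal U_k$ with the following property. Let $\mathbf P$ be connected of width at most $k$. Let $\mathbf Q$ be connected, and either free of negation or with all clauses observable on $\mathcal U_k$. If $\mathbf P$ and $\mathbf Q$ agree on $\mathcal U_k$, they agree on every database.*

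**Remark 1.** Counterexample bounds for query equivalence, such as [8], concern two given queries. Theorem 2 is instead a unique characterization by finitely many examples. Under set semantics, a conjunctive query has such a characterization only if it is equivalent to a c-acyclic one [9]. Noise removes any such restriction on clause bodies. Positivity of the weights is essential: with signed weights, one could add to an intensity a polynomial in the out-degree that vanishes at all observed degrees.

We turn to the second half of Problem 1.

**Definition 5** (Explanation). *An **explanation** of $\mathbf P$ is a program that agrees with $\mathbf P$ on every database and each of whose clauses is observable on some database.*

**Theorem 3** (Finite Search Space). *Let $\mathbf P$ have width at most $k$, and let $\mathcal T$ be a $k$-test for it.*

- i) *A program is an explanation of $\mathbf P$ if and only if it agrees with $\mathbf P$ on $\mathcal T$ and each of its clauses is observable on a member of $\mathcal T$.*
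- ii) *Every explanation has width at most $k$, so only finitely many structures occur. For each of them, the weight vectors of the explanations are the strictly positive points of a convex polytope.*
- iii) *If $\mathbf P$ has full support, the programs that agree with $\mathbf P$ on every database fall into finitely many classes under intervention equivalence on every database.*

**Example 1.** All explanations of the program $\mathbf P$ from the introduction are intervention equivalent to it. Its ground graphs are matchings, so the collider and fork rules of [1, 2] orient no edge.

With an empty background, every clause has an instance on $\mathbf 1$, so every program is nonrecursive. In an explanation, therefore, $r$ or $s$ has no causes. If $s$ had none, its intensity on $\mathbf 1[n]$ would be a polynomial in $n$. But that intensity would equal $-\log\bigl(\tfrac14(1+2^{-n-1})\bigr)$, which is bounded and not constant. Hence listing all $r$-atoms before all $s$-atoms gives a topological order for both programs. Proposition 1 and full support prove the claim.

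**Example 2.** Each of the following relaxations invalidates Theorem 2 or Theorem 3.

- i) *Probability one.* The clauses $s\leftarrow edge(X,X)$ and $s\leftarrow\bigwedge_{1\le i\ne j\le m}edge(X_i,X_j)$ agree on all graphs with fewer than $m$ nodes. They differ on the loopless complete graph with $m$ nodes.
- ii) *A repeated variable in an internal head.* The fact $eq(X,X)$ and the constraint $\bot\leftarrow edge(X,Y),edge(X,Z),\neg eq(Y,Z)$ make $edge$ a partial function. For a prime $m$, compare $s(X):\frac12\leftarrow edge(X,X)$ with $s(X):\frac12\leftarrow edge(X,X_2),\dots,edge(X_m,X)$. They agree on all databases with fewer than $m$ individuals and differ on the $m$-cycle.
- iii) *A repeated variable in a random head.* Combine $q(X,X):\frac12$ with $s(X):\frac12\leftarrow q(X,X_1),\dots,q(X_{m-1},X_m)$. All $m\ge1$ give the same distributions. On two individuals, setting all $q$-atoms to true separates them.
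- iv) *A varying background.* This is the family in [1, Section 1]. Its clauses of probability one are inessential, because every dependent distribution of full support on $r(a),s(a)$ factorizes in both directions.

Finally, we make the results effective. A background is **without existential variables** if every variable of an internal clause occurs in its head. This includes the empty background and the running example of [1].

**Theorem 4** (Computability). *Suppose that the background is without existential variables.*

- i) *From $k\ge1$ one can compute a set that is a $k$-test for all nonrecursive programs of width at most $k$.*
- ii) *Given a nonrecursive $\mathbf P$ with real algebraic probabilities, one can compute its nonrecursive explanations, as a finite list of structures with polynomial equations for their probabilities. One can decide whether all of them are intervention equivalent to $\mathbf P$ on every database.*

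**Procedure 1.** *Let the background be as in Theorem 4. Suppose that $\mathbf Q$ is nonrecursive and that its clauses are observable on a training database $\mathcal E$. Suppose also that its distributions on databases of our choice are available as exact algebraic numbers.*

*For $k=1,2,\dots$, compute the test of Theorem 4 i) and add $\mathcal E$ to it. Using the decision procedure for real arithmetic, search for a nonrecursive program $\mathbf P$ of width at most $k$ that agrees with $\mathbf Q$ on these databases. At the first success, return the list and the verdict of Theorem 4 ii).*

The procedure stops at the latest when $k$ reaches the width of $\mathbf Q$, without knowing that width. By Theorem 3 i), the list contains $\mathbf Q$. A positive verdict thus certifies all interventional predictions of $\mathbf P$ on all databases. A negative verdict exhibits an ambiguity that no observation on any database can resolve.

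## 4. Conclusion

For noisy, equality-free, acyclic programs over a fixed background, finitely many databases carry all the observational information there is, apart from clauses that are not observable on them. This holds against rivals of unbounded size and arbitrary causal order. The remaining search space has finitely many structures. For nonrecursive programs over backgrounds without existential variables, it can be computed and searched completely.

As in [1], we assume exact distributions and no hidden random predicates. The proof of Theorem 1 uses compactness and gives no explicit bound on the size of the test. Such a bound and a finite-sample version remain open.

## References

[1] K. Rückschloß, F. Weitkämper, Correct causal inference in probabilistic logic programming, in: 15th Workshop on Answer Set Programming and Other Computing Paradigms, CEUR Workshop Proceedings, 2022.

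[2] Z. Wurm, K. Rückschloß, F. Weitkämper, From probability to causality in probabilistic logic programming, 2026. arXiv:2608.07230.

[3] M. Maier, K. Marazopoulou, D. Arbour, D. Jensen, A sound and complete algorithm for learning causal models from relational data, in: UAI, 2013. arXiv:1309.6843.

[4] A. Ejaz, E. Bareinboim, Relational structural causal models, in: ICML, 2026. arXiv:2606.14892.

[5] M. H. Albert, J. Lawrence, A proof of Ehrenfeucht's conjecture, Theoretical Computer Science 41 (1985) 121–123.

[6] P. Turán, On a New Method of Analysis and Its Applications, Wiley, 1984.

[7] J.-P. Françoise, Y. Yomdin, Bernstein inequalities and applications to analytic geometry and differential equations, Journal of Functional Analysis 146 (1997) 185–205.

[8] S. Cohen, Few rows tell them apart: Equivalence of queries mixing set and bag semantics, 2026. arXiv:2609.09978.

[9] B. ten Cate, V. Dalmau, Conjunctive queries: Unique characterizations and exact learnability, 2020. arXiv:2008.06824.

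[10] J. M. Ruiz, The Basic Theory of Power Series, Vieweg, 1993.

[11] M. F. Atiyah, I. G. Macdonald, Introduction to Commutative Algebra, Addison-Wesley, 1969.

[12] P. Flajolet, R. Sedgewick, Analytic Combinatorics, Cambridge University Press, 2009.

[13] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

## Proof Appendix

*Proof of Lemma 1.* Run the stratified fixpoint computation of $\mathbf I$ on $\mathcal E$ and $\mathcal E[\mathbf n]$ in parallel. Suppose that, so far, every relation on $\mathcal E[\mathbf n]$ is the preimage of its counterpart on $\mathcal E$. Then an assignment satisfies a clause body exactly when its projection does. Since the head variables are distinct, every copy of a derived head is reached by some lifted assignment. The property therefore persists. A violated constraint would project to a violated constraint, so $\mathcal E[\mathbf n]$ is a database.

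Likewise, the active instances in $x[\mathbf n]$ are the lifts of the active instances in $x$. An instance $\iota$ with effect $v$ has $\prod_Y n_{\iota(Y)}$ lifts whose effect is a prescribed copy of $v$. Now (2) follows from (1). □

*Proof of Lemma 2.* A topological order for $\mathbf Q$ also serves for $\mathbf Q'$. As weights are positive, the intensities coincide in a world exactly when no deleted clause has an active instance there. Apply Proposition 1. □

*Proof of Lemma 3.* There are finitely many shapes of width at most $k$, say $M$. Describe a program by its vector $\theta\in[0,1)^M$ of probabilities, with $0$ for absent shapes. The right side of (1) is a polynomial $F_{\mathcal E,x}(\theta)$. By Hilbert's basis theorem, the ideal generated by all differences $F_{\mathcal E,x}(\theta)-F_{\mathcal E,x}(\theta')$ is generated by finitely many of them. Let $\mathcal B_k$ consist of the databases that occur in these. □

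For Theorem 1 we use the following standard facts. The germs of real analytic functions at a point form a Noetherian local ring $\mathcal O$ [10]. Let $\mathfrak m$ be its maximal ideal and $\mathfrak a$ any ideal. The Artin–Rees lemma gives $\mathfrak a\cap\mathfrak m^i\subseteq\mathfrak m\mathfrak a$ for some $i$, and Krull's theorem gives $\bigcap_i(\mathfrak a+\mathfrak m^i)=\mathfrak a$ [11, Chapter 10]. By Pringsheim's theorem, a power series with eventually nonnegative coefficients and radius of convergence $0<R<\infty$ is singular at $R$ [12, Theorem IV.6].

**Lemma 5.** *Let $(b_j)$ be real analytic germs at $\varepsilon^*$, and let $a_1,\dots,a_r$ be members of this family that generate the same ideal. Suppose that $\varepsilon_\nu\to\varepsilon^*$ and $\mu_\nu:=\max_i|a_i(\varepsilon_\nu)|>0$. Then there are a subsequence and a linear differential operator $L$ with constant coefficients such that*

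$$b_j(\varepsilon_\nu)/\mu_\nu\to(Lb_j)(\varepsilon^*)\quad\text{for all }j,$$

*and these limits are not all zero.*

*Proof.* Let $\mathfrak a$ be the ideal. Pass to a subsequence on which every $a_i(\varepsilon_\nu)/\mu_\nu$ converges. One of the limits has absolute value $1$. Writing $f=\sum_i f_ia_i$ shows that $\Lambda(f):=\lim_\nu f(\varepsilon_\nu)/\mu_\nu$ exists for all $f\in\mathfrak a$ and vanishes on $\mathfrak m\mathfrak a$. By Artin–Rees, $\Lambda$ induces a linear functional on the subspace $\mathfrak a/(\mathfrak a\cap\mathfrak m^i)$ of $\mathcal O/\mathfrak m^i$ for some $i$. Extend it to the whole space. Every linear functional on $\mathcal O/\mathfrak m^i$ is a combination of derivatives of order less than $i$ at $\varepsilon^*$. □

*Proof of Theorem 1.* Suppose that no $N$ works. Then there are functions $G_\nu$ of the given form such that $\Delta^{k+1}G_\nu(1)>0$ and

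$$\Delta^jG_\nu(1)\ge0\quad\text{for each }j>k\text{ and all sufficiently large }\nu.\tag{3}$$

We pass to subsequences without changing notation. We split $G_\nu$ according to the scales on which its parts vary and show that the dominant part violates (3).

*Step 1: Pieces.* We consider two kinds of sequences of functions of $n$. In both, $\varepsilon_\nu\to\varepsilon^*$ is a convergent sequence of real parameter vectors, and the growth condition is required for all $j\ge0$ and all multi-indices $\alpha$.

- A *piece of scale $1$* is a sequence $f(n,\varepsilon_\nu)$ such that $f(n,\cdot)$ is analytic near $\varepsilon^*$ for each integer $n\ge1$, and $\Delta^j\partial_\varepsilon^\alpha f(n,\varepsilon^*)=O(n^{1/2-j})$ as $n\to\infty$.
- A *piece of scale $\rho_\nu\to\infty$* is a sequence $f(n/\rho_\nu,\varepsilon_\nu)$ such that $f$ is analytic near $[0,\infty)\times\{\varepsilon^*\}$, and $\partial_w^j\partial_\varepsilon^\alpha f(w,\varepsilon^*)=O(w^{1/2-j})$ as $w\to\infty$.

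Identities involving pieces are needed only for each fixed $n$ and large $\nu$.

Let $t_\nu(z)=\sum_{d\le k}\lambda_{d,\nu}z^d$ be nonzero with nonnegative coefficients. We claim that, along a subsequence, $\varphi(t_\nu(n))$ is a finite sum of pieces plus a term independent of $n$. This is trivial for constant $t_\nu$. Otherwise put $\rho_\nu:=1/\max_{d\ge1}\lambda_{d,\nu}^{1/d}$.

**Case.** *The sequence $\rho_\nu$ is bounded.*

We may assume that $e^{-\lambda_{d,\nu}}\to q_d^*\in[0,1]$ for all $d$. Then $q_d^*<1$ for some $d\ge1$. The function $f(n,q)=\log\bigl(1-\prod_d q_d^{\,n^d}\bigr)$ is analytic near $q^*$. Its value and each of its $q$-derivatives at $q^*$ decay exponentially in $n$. It gives a piece of scale $1$.

**Case.** *We have $\rho_\nu\to\infty$, and $\lambda_{0,\nu}$ is bounded away from zero.*

The largest coefficient of $\sigma_\nu(w):=t_\nu(\rho_\nu w)-\lambda_{0,\nu}$ is $1$. We may thus assume that $\sigma_\nu$ converges to a nonconstant polynomial with nonnegative coefficients, and that $e^{-\lambda_{0,\nu}}\to q^*<1$. Take $f=\log(1-qe^{-\sigma(w)})$, with $q$ and the coefficients of $\sigma$ as parameters. At the limit parameter, $f$ and all its derivatives decay exponentially. It gives a piece of scale $\rho_\nu$.

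**Case.** *We have $\rho_\nu\to\infty$ and $\lambda_{0,\nu}\to0$.*

Now we may assume that $\tau_\nu(w):=t_\nu(\rho_\nu w)$ converges to a nonzero polynomial $\tau^*$ with a zero of order $a\ge1$ at $0$. By Hurwitz's theorem, exactly $a$ roots of $\tau_\nu$ tend to $0$. Factor $\tau_\nu=u_\nu\tilde u_\nu$, where $u_\nu$ is the real monic polynomial with these roots. Then $u_\nu\to w^a$, and $\tilde u_\nu$ tends to $\tau^*/w^a$, which is positive on $[0,\infty)$.

The function $\psi(y)=\log\bigl((1-e^{-y})/y\bigr)$ extends analytically to $\mathbb R$. With the coefficients of $u$ and $\tilde u$ as parameters, put

$$f:=\log\tilde u(w)+\psi\bigl(u(w)\tilde u(w)\bigr).$$

This function has the required analyticity, and for $w>0$ it equals $\varphi(u\tilde u)-\log u$. At the limit parameter, the first term decays exponentially with all its derivatives. Further, $\log u$ equals $a\log w$ there, and its parameter derivatives are multiples of negative powers of $w$. So $f$ gives a piece of scale $\rho_\nu$.

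The remainder is $\log u_\nu(n/\rho_\nu)$. Up to a term independent of $n$, it is a sum of $a$ terms $\log|n-\omega_\nu|$, where $\omega_\nu$ is a root of $t_\nu$. No root lies in the open sector $\{z\ne0:|\arg z|<\pi/k\}$. Indeed, $t_\nu$ is positive on the positive axis, and elsewhere in the sector the imaginary parts of $z,\dots,z^k$ have the same nonzero sign.

If $\omega_\nu$ converges, its limit is therefore not a positive real number, and $\log|n-\omega_\nu|$ is a piece of scale $1$. Otherwise we may assume that $|\omega_\nu|\to\infty$ and that $\omega_\nu/|\omega_\nu|$ converges, necessarily to a point outside $[0,\infty)$. Then $\log|n-\omega_\nu|-\log|\omega_\nu|$ is a piece of scale $|\omega_\nu|$, given by $f(w,\omega)=\log|w-\omega|$. This proves the claim.

*Step 2: Groups.* Apply the claim to all $m$ terms of $G_\nu$. Up to a polynomial of degree at most $k$, the function $G_\nu$ becomes a finite sum of pieces, each multiplied by a polynomial of degree at most $k$.

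We may assume that the ratio of any two scales converges in $[0,\infty]$. Scales whose ratio has a finite positive limit can be made equal. To do so, replace $f(w,\varepsilon)$ by $f(\kappa w,\varepsilon)$, with the ratio $\kappa$ as a further parameter. This preserves the growth condition.

Call the sum $H_\nu$ of all terms of one scale $\rho_\nu$ a *group*. Write their polynomial factors in the variable $w=n/\rho_\nu$. Divide them by a common $c_\nu>0$ such that all coefficients are bounded, and hence converge along a subsequence. Add these coefficients to the parameters. Then

$$H_\nu(n)=c_\nu H(n/\rho_\nu,\varepsilon_\nu),$$

and Leibniz's rule gives, for every $\alpha$,

$$\partial_w^{k+1}\partial_\varepsilon^\alpha H(w,\varepsilon^*)\to0\quad\text{as }w\to\infty.\tag{4}$$

For the group of scale $\rho_\nu=1$, the same holds with $\Delta$ in place of $\partial_w$.

*Step 3: A single group.* We show that, along a subsequence, each group satisfies one of two alternatives:

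- (A) For each $j>k$, we have $\Delta^jH_\nu(1)=0$ for large $\nu$.
- (B) There are $A_\nu>0$ such that $\gamma_j:=\lim_\nu\rho_\nu^{\,j}\Delta^jH_\nu(1)/A_\nu$ exists in $\mathbb R$ for all $j>k$ and is negative for infinitely many $j$.

For $j>k$ put $b_j(\varepsilon):=\Delta^jH(1,\varepsilon)$ if the scale is $1$, and $b_j(\varepsilon):=\partial_w^jH(0,\varepsilon)$ otherwise. Let $\mathfrak a$ be the ideal of these germs. Choose finitely many generators among them, and let $\mu_\nu\ge0$ be their largest absolute value at $\varepsilon_\nu$.

For scale $1$ we have $\Delta^jH_\nu(1)=c_\nu b_j(\varepsilon_\nu)$. For the other scales, Taylor expansion in $\delta$ gives

$$\delta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji H\bigl((i+1)\delta,\varepsilon\bigr)=b_j(\varepsilon)+\delta R_j(\delta,\varepsilon).$$

Here $R_j$ is an analytic germ, and its coefficients as a series in $\delta$ are constant multiples of $b_{j+1},b_{j+2},\dots$. By Krull's theorem, $R_j$ lies in the ideal generated by $\mathfrak a$ in the ring of germs in $(\delta,\varepsilon)$. Substituting $\delta=1/\rho_\nu$ yields, for each fixed $j$,

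$$\rho_\nu^{\,j}\Delta^jH_\nu(1)/c_\nu=b_j(\varepsilon_\nu)+O(\mu_\nu/\rho_\nu).$$

If $\mu_\nu=0$ along a subsequence, (A) follows at every scale. Otherwise apply Lemma 5, and put $A_\nu:=c_\nu\mu_\nu$ and $g:=(LH)(\cdot,\varepsilon^*)$. The limits $\gamma_j$ exist and are not all zero. They equal $\Delta^jg(1)$ for scale $1$ and $g^{(j)}(0)$ otherwise.

Suppose that $\gamma_j\ge0$ for all $j\ge J$, where $J>k$. We claim that $g$ is a polynomial. For scale $1$, Newton's formula

$$\Delta^Jg(n)=\sum_{i\ge0}\binom{n-1}{i}\gamma_{J+i}$$

shows that $\Delta^Jg$ is nonnegative and nondecreasing. By (4) it tends to zero, so it vanishes.

For the other scales, $g$ is analytic at every point of $[0,\infty)$. By Pringsheim's theorem, its Taylor series at $0$ has infinite radius of convergence and thus represents $g$ on $[0,\infty)$. By (4) we have $g(w)=O(w^{k+1})$, which forces $\gamma_j=0$ for all $j>J$.

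In both cases $g$ is a polynomial, and by (4) its degree is at most $k$. Then all $\gamma_j$ vanish, which is a contradiction. Hence (B) holds.

*Step 4: The dominant group.* Since $\Delta^{k+1}G_\nu(1)>0$, some group satisfies (B). For two such groups, with data $(A_\nu,\rho_\nu)$ and $(A'_\nu,\rho'_\nu)$, consider

$$\frac{A_\nu\rho_\nu^{-j}}{A'_\nu(\rho'_\nu)^{-j}}.$$

By a diagonal argument, we may assume that all these ratios converge in $[0,\infty]$ for every $j$. Name the two groups so that $\rho'_\nu/\rho_\nu\to\infty$. If the limit is positive for some $j$, it is infinite for all larger $j$. Otherwise it is zero for all $j$. So one of the two groups dominates the other for all large $j$.

Domination is transitive, so one group dominates all others of type (B) for all large $j$. With its data,

$$\rho_\nu^{\,j}\Delta^jG_\nu(1)/A_\nu\to\gamma_j\quad\text{for all large }j.$$

Choosing such a $j$ with $\gamma_j<0$ contradicts (3). □

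*Proof of Lemma 4.* Call an instance *wide* if its clause has width greater than $k$. Suppose that some world $x$ of $\mathcal E$ is possible for $\mathbf Q$ and has a wide active instance. Choose $x$ of least cardinality.

No wide active instance has its effect $v$ in $x$. Otherwise, take a topological order for $\mathbf Q$ and delete from $x$ the variable $v$ and all later variables. The intensities of the remaining true variables are unchanged, so the smaller world is possible. The instance stays active because its causes precede $v$. This contradicts minimality.

Since the programs agree on $\mathcal E[1]=\mathcal E$, the world $x$ is also possible for $\mathbf P$. Set all $n_a$ equal to $n$. For $v\in x$, the monomial $\mathbf n^v$ and the polynomials $t^{\mathbf P}_{v,x}$ and $t^{\mathbf Q}_{v,x}$ are then nonzero and of degree at most $k$ in $n$.

For either program put $S(n):=\sum_{v\notin x}\mathbf n^vt_{v,x}(n)$. An active instance with false effect, weight $\lambda$ and width $d$ contributes $\lambda n^d$. Hence $S^{\mathbf P}$ has degree at most $k$, while $S^{\mathbf Q}$ has nonnegative coefficients and degree greater than $k$. Let $N:=N(k,2|\mathcal G(\mathcal E)|)$. By (2), for $1\le n\le N$,

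$$S^{\mathbf Q}(n)=S^{\mathbf P}(n)+\sum_{v\in x}\mathbf n^v\Bigl(\varphi\bigl(t^{\mathbf Q}_{v,x}(n)\bigr)-\varphi\bigl(t^{\mathbf P}_{v,x}(n)\bigr)\Bigr).$$

The right side is a function $G$ as in Theorem 1, and $\Delta^jG(1)=\Delta^jS^{\mathbf Q}(1)$ for $j<N$. The $j$-th difference of $n^d$ at $1$ is positive for $j\le d$ and zero for $j>d$. So these differences of $G$ are all nonnegative, and $\Delta^{k+1}G(1)>0$. This contradicts Theorem 1. □

*Proof of Theorem 2.* Put

$$\mathcal T_k:=\bigl\{\mathcal E[n]:\mathcal E\in\mathcal B_k,\ 1\le n\le N(k,2|\mathcal G(\mathcal E)|)\bigr\}.$$

Let $\mathbf Q$ agree with $\mathbf P$ on $\mathcal T_k$. By Lemma 4, no clause outside $\mathbf Q_{\le k}$ is observable on a member of $\mathcal B_k$. By Lemma 2, the program $\mathbf Q_{\le k}$ agrees with $\mathbf Q$, and hence with $\mathbf P$, on $\mathcal B_k$. By Lemma 3, it agrees with $\mathbf P$ everywhere. The second assertion is now Lemma 2 for $\mathbf Q_{\le k}\subseteq\mathbf Q$. □

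*Proof of Corollary 1.* By Theorem 2, no clause of width greater than $k$ is observable on a member of $\mathcal T$. It suffices to show that none is observable anywhere. In case i) there are no such clauses.

In case ii), collapse each sort of a database $\mathcal E$ to the corresponding individual of $\mathbf 1$. As there is no negation, this map preserves internal facts and sends the active instances of a world to active instances of its image. It therefore sends possible worlds to possible worlds. So every clause that is observable on $\mathcal E$ is observable on $\mathbf 1$. □

*Proof of Corollary 2.* Let $\mathcal U_k$ be the disjoint union of the members of $\mathcal T_k\cup\{\mathbf 1\}$. Every instance of a clause of a connected program lies within one member. Thus the distribution on each member is a marginal of the distribution on $\mathcal U_k$. Apply Corollary 1 with $\mathcal T=\mathcal T_k\cup\{\mathbf 1,\mathcal U_k\}$. □

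*Proof of Theorem 3.* Suppose that $\mathbf Q$ agrees with $\mathbf P$ on $\mathcal T$. Then $\mathbf Q_{\le k}$ agrees with $\mathbf P$ everywhere. By Lemma 2, no wider clause is observable on any database on which $\mathbf Q$ agrees with $\mathbf P$. Hence either side of the equivalence in i) implies $\mathbf Q=\mathbf Q_{\le k}$. This proves the "if" direction of i) and the width bound in ii).

Now let $\mathbf Q$ be an explanation with a clause $c$ that is not observable on any member of $\mathcal T$. By Lemma 2, the program $\mathbf Q\setminus\{c\}$ agrees with $\mathbf P$ on $\mathcal T$. Its width is at most $k$, so it agrees with $\mathbf P$, and thus with $\mathbf Q$, everywhere. By Lemma 2 again, $c$ is observable nowhere. This contradiction completes i).

Fix an explanation $\mathbf Q$. Ground graphs, possible worlds and observability depend only on the structure. By Proposition 1, a program with the same structure is an explanation exactly when it has the intensities of $\mathbf Q$ in all possible worlds. These conditions are linear equations in the weights, so finitely many of them suffice. Their coefficients are nonnegative, and by observability each weight has a positive coefficient in some equation. The nonnegative solutions are therefore bounded and form a polytope. This proves ii).

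For iii), let $\mathbf Q$ agree everywhere with a program of full support. Its nowhere observable clauses are never active, so deleting them changes no intensity and leaves an explanation. By Proposition 1, explanations with equal structure have equal intensities in all worlds. Now apply ii). □

For Theorem 4 we need a finite certificate for agreement on all databases.

**Lemma 6.** *Let $t_1,\dots,t_m$ be distinct nonconstant polynomials in $\mathbf n$ with nonnegative coefficients, and let $p_0,\dots,p_m$ be real polynomials. If $p_0+\sum_ip_i\varphi(t_i)$ vanishes at all positive integer points, then all $p_i$ are zero.*

*Proof.* Restrict to the multiples of a positive integer point at which the nonzero $p_i$ and the differences $t_i-t_j$, $i\ne j$, do not vanish. This reduces the claim to one variable $n$. Letting $n\to\infty$ gives $p_0=0$. Discard the terms with $p_i=0$ and suppose that some remain.

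Write $t_i=c_i+\sigma_i$ with $\sigma_i(0)=0$, and let $\sigma$ be the eventually smallest $\sigma_i$. For a prime $\ell$, the series of the logarithm gives

$$\sum_i\sum_{j=1}^{\ell}\frac{p_ie^{-jc_i}}{j}\,e^{-j\sigma_i}=O\bigl(n^{d}e^{-(\ell+1)\sigma}\bigr),$$

where $d$ bounds the degrees of the $p_i$. Distinct exponents differ at least linearly in $n$. Working upwards from the smallest exponent, the total coefficient of every exponent up to $\ell\sigma$ therefore vanishes.

If $j\sigma_i=\ell\sigma$ with $j<\ell$, then $\sigma_i/\sigma$ is a rational number with reduced numerator $\ell$. For each $i$ this happens for at most one prime. So $\sum_{i:\,\sigma_i=\sigma}p_ie^{-\ell c_i}=0$ for all large primes $\ell$. The $c_i$ in this sum are distinct. Letting $\ell\to\infty$ shows that the $p_i$ with the smallest $c_i$ is zero, which is a contradiction. □

From now on, let the background be without existential variables. The truth of an internal atom then depends only on facts about its own individuals. Hence the restriction $\mathcal E|_S$ to a set $S$ of individuals is a database, and $(\mathcal E|_S)^{\mathbf I}=\mathcal E^{\mathbf I}|_S$.

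Consider the free $\mathbb R[\mathbf n]$-module with basis $1$ and symbols $[t]$, where $t$ ranges over the zero polynomial and the nonconstant polynomials with nonnegative coefficients. For a positive constant $t$, put $[t]:=\varphi(t)\cdot1$. For a vector $\theta\in[0,1)^M$ as in the proof of Lemma 3, define the formal version of (2):

$$\Phi_{\mathcal E,x}(\theta):=\sum_{v\in x}\mathbf n^v[t_{v,x}]-\sum_{v\notin x}\mathbf n^vt_{v,x}.$$

Let $\operatorname{res}_S$ set $n_a=0$ for all $a\notin S$, both outside and inside brackets. Then

$$\operatorname{res}_S\Phi_{\mathcal E,x}(\theta)=\Phi_{\mathcal E|_S,\,x|_S}(\theta).\tag{5}$$

The definitions of $F$ and $\Phi$ and the calculation behind (2) do not use acyclicity.

**Lemma 7.** *From $k$ one can compute a number $K$ with the following property. Let $\theta,\theta'\in[0,1)^M$, where $\theta$ describes a nonrecursive program. Then the following are equivalent, with $x$ ranging over the worlds that are possible for $\theta$:*

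- a) *$F_{\mathcal E,x}(\theta)=F_{\mathcal E,x}(\theta')$ for all $\mathcal E$ and $x$.*
- b) *$\Phi_{\mathcal E,x}(\theta)=\Phi_{\mathcal E,x}(\theta')$ for all $\mathcal E$ with at most $K$ individuals and all $x$.*

*Proof.* Under a), every such $x$ has $F_{\mathcal E,x}(\theta')>0$, so $[0]$ occurs in neither expression. Apply a) to all blow-ups. Then (2) and Lemma 6 give b).

Assume b), and let $x$ be a world of an arbitrary $\mathcal E$ that is possible for $\theta$. Suppose that $Z:=\Phi_{\mathcal E,x}(\theta)-\Phi_{\mathcal E,x}(\theta')$ is nonzero.

For a monomial $\mu$, let $T_\mu$ be the set of polynomials $t_{v,x}$, for $\theta$ and for $\theta'$, with $\mathbf n^v=\mu$. Its size is at most $2\sum_r\operatorname{arity}(r)!$, where $r$ ranges over the random predicates. The element $Z$ is a real combination of the elements $\mu\cdot1$ and $\mu[t]$, with $t\in T_\mu$ not a positive constant. Choose $\mu$ for which one of the coefficients is nonzero.

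Let $S$ consist of the individuals that occur in $\mu$, in one distinguishing monomial for each pair of members of $T_\mu$, and in one nonconstant monomial of each nonconstant member. Then $|S|$ has a computable bound. The map $\operatorname{res}_S$ fixes $\mu$ and either fixes or annihilates every other monomial. It is injective on $T_\mu$, fixes its constant members, and keeps the others nonconstant. The chosen coefficient thus survives, so $\operatorname{res}_SZ\ne0$.

The world $x|_S$ need not be possible, so we extend it. For each of its atoms, choose an instance of $\theta$ with that effect which is active in $x$. Repeat this for the positive causes of the chosen instances. As $\theta$ is nonrecursive, the number of rounds is at most the number of random predicates. Let $x'\subseteq x$ be the set of atoms treated. Let $S'$ consist of $S$ and the individuals of the chosen instances. Then $|S'|$ has a computable bound, which we take as $K$.

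The chosen instances are active in $x'$: their positive causes were included, and their negative causes hold because $x'\subseteq x$. So $x'$ is a possible world of $\mathcal E|_{S'}$, and $x'|_S=x|_S$. Applying b) to it and using (5) gives $\operatorname{res}_SZ=0$, which is a contradiction.

Hence $Z=0$. In particular, $[0]$ does not occur in $\Phi_{\mathcal E,x}(\theta')$. Replacing each $[t]$ by $\varphi(t)$ and each $n_a$ by $1$ gives a). □

*Proof of Theorem 4.* We use the decidability of the first-order theory of the real field [13].

i) Condition b) of Lemma 7 is first-order in $(\theta,\theta')$. To see this, distinguish which of the finitely many polynomials $t_{v,x}$ coincide, are constant, or are zero. These case distinctions and the remaining comparisons of coefficients are equations between integer combinations of logarithms of positive polynomial expressions in $(\theta,\theta')$. Exponentiating makes them polynomial equations.

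Enumerate the finite sets $\mathcal B$ of databases. For each, decide whether the equations $F_{\mathcal E,x}(\theta)=F_{\mathcal E,x}(\theta')$, for all $\mathcal E\in\mathcal B$ and all $x$, imply b) for all $\theta,\theta'\in[0,1)^M$ with $\theta$ nonrecursive. The set $\mathcal B_k$ constructed in the proof of Lemma 3 passes this check, so the search ends. If $\theta'$ describes a program, a) means agreement on every database, since both distributions sum to one. The set found can therefore replace $\mathcal B_k$ in the proof of Theorem 2 whenever $\mathbf P$ is nonrecursive.

It remains to compute $N$. Lemma 4 uses Theorem 1 only with $p_1,\dots,p_m\in\{0,\pm1,\pm n,\dots,\pm n^k\}$. For each such choice and each $j>k$, the number $\exp(\Delta^jG(1))$ is an explicit rational function of the numbers $e^{-\lambda}\in(0,1]$, where $\lambda$ runs over the coefficients of the $t_i$. So we can decide whether a given $N\ge k+2$ works for all these choices. By Theorem 1, some $N$ does.

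ii) Choose $k\ge1$ bounding the width of $\mathbf P$, and compute a test $\mathcal T$ by i). List the nonrecursive structures of width at most $k$ each of whose clauses is observable on a member of $\mathcal T$. For each, write down the equations $F_{\mathcal E,x}(\theta)=\pi^{\mathbf P}_{\mathcal E}(x)$ for all $\mathcal E\in\mathcal T$ and all $x$. Discard the structure if they have no solution with its probabilities in $(0,1)$. By Theorem 3, this describes exactly the nonrecursive explanations.

Finally, two programs of width at most $k$ have equal intensities everywhere if they do on all databases with at most $k$ individuals. Indeed, consider the total weight of the active instances with effect $v$ whose set of individuals is exactly $S$. It vanishes for $|S|>k$. For $|S|\le k$, Möbius inversion recovers it from the intensities of $v$ in the restrictions to those subsets of $S$ that contain the individuals of $v$. Intervention equivalence with $\mathbf P$ on every database is thus a finite system of polynomial equations in $\theta$. We can decide whether it holds for all listed solutions. □
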